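# A single expansion for the two cross-validation criteria of multivariable model structure selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Janssen, Stoica, Söderström and Eykhoff (1987) approximated two block cross-validation criteria by expressions that need only the full-sample estimate. Their two theorems are derived here from one elementary perturbation lemma. Once the block losses are centred at the full-sample loss, the two criteria are values of the same function, with its two arguments interchanged.

The conditions are those used in the original derivation, made explicit: blocks of equal length, Lipschitz Hessians, a unique nondegenerate interior minimum of the limiting loss, and square-root convergence of sample moments, uniformly in the parameter. The model may be misspecified, and the validation loss may differ from the estimation loss. For correctly specified Gaussian prediction error models, the equivalence with the Akaike criteria follows with the original rates.

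## 1. INTRODUCTION

Cross-validation (Stone (1974)) judges a model structure by estimating on one part of the data and validating on the rest. With $k$ blocks of length $m$, each block can serve in turn as the validation set, or as the estimation set. Stoica et al. (1986) approximated the two resulting criteria for scalar least squares. Janssen et al. (1987), referred to below as JSSE, treated multivariable systems with general estimation and validation losses. Their main results are their theorems 3.1 and 3.2. These have separate proofs, each with its own expansion of the subset estimates and of the criterion.

Related work mostly concerns the first criterion. Stone (1977) connected the case $m=1$ with Akaike's criterion, and Commenges et al. (2012) expanded that case for distinct estimation and validation losses. Kuchibhotla (2018) and Giordano et al. (2019) gave deterministic error bounds for linearized estimates under sufficiently small perturbations. The closest later work is Wilson et al. (2020, theorems 1 and 2). They use the same loss for estimation and validation, apart from a regularizer, assume curvature of every subset objective, and pass through an intermediate Newton estimate for each subset.

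Our aim is to obtain both theorems of JSSE from one short calculation. After centring, the loss on a block and the loss on its complement are perturbations of the full loss along the same direction, and these directions sum to zero. A single expansion therefore covers both criteria, and its linear terms cancel exactly. Only the full-sample Hessian is inverted. The expansion holds for perturbations of any size, so the subset estimates need not first be shown to be consistent, unique or interior.

The tools are classical. The first step of our lemma is the quadratic growth argument of Bonnans and Shapiro (2000, proposition 4.32); compare Wilson et al. (2020, lemma 1). The linearization is the infinitesimal jackknife of Jaeckel (1972). Varying the weight of the omitted data continuously appears in Yanagihara et al. (2013). The contribution here is the reduction of both criteria to the one formula (B.2). No result from these papers is assumed.

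Section 2 gives the assumptions, section 3 the two theorems, and section 4 the connection with the Akaike criteria. Section 5 concludes. The lemma is in appendix A and the proofs of the theorems are in appendix B. Theorems are numbered as in JSSE.

### SOME NOTATIONAL CONVENTIONS

The Euclidean norm of a vector or matrix is $|\cdot|$. For a $C^2$ function $h$ on the parameter set $\Xi$, and for quantities $x_p$ attached to the blocks, put

$$\|h\|=\max_{\Xi}\big(|h|+|\nabla h|+|\nabla^2h|\big),\qquad \langle x_p\rangle=\frac1k\sum_{p=1}^k x_p .$$

Statements hold with probability tending to one as the sample size $N$ grows. The notation $X=O(Y)$ means $|X|\le\kappa Y$, where $\kappa$ is bounded in probability and is the same for all blocks. The proofs of theorems 3.1 and 3.2 are pathwise, so sure bounds in the assumptions give sure bounds in the conclusions.

## 2. PRELIMINARIES AND BASIC ASSUMPTIONS

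The parameter $\theta$ ranges over a compact set $\Xi\subset\mathbb R^n$. Given vector-valued estimation and validation residuals $\varepsilon(t,\theta)$ and $r(t,\theta)$, and scalar losses $l$ and $f$, write

$$l_t(\theta)=l(t,\theta,\varepsilon(t,\theta)),\qquad f_t(\theta)=f(t,\theta,r(t,\theta)),$$

$$V=\frac1N\sum_{t=1}^Nl_t,\qquad J=\frac1N\sum_{t=1}^Nf_t,\qquad \hat\theta\in\arg\min_\Xi V .$$

We abbreviate

$$H=\nabla^2V(\hat\theta),\qquad g=\nabla J(\hat\theta),\qquad K=\nabla^2J(\hat\theta).$$

As in the derivation of JSSE (their remark 3.1), $\{1,\dots,N\}$ is divided into $k\ge2$ consecutive blocks $I_p$ of length $m$, so that $N=km$. A longer last block is treated in remark B.1. Let $V_p$ and $J_p$ be the averages of $l_t$ and $f_t$ over $I_p$. Finally, let $\bar V=El_t$ and $\bar J=Ef_t$, and let $\theta^*$ minimize $\bar V$ over $\Xi$.

**Assumption 1:** The functions $l_t$ and $f_t$ are twice continuously differentiable.

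**Assumption 2:** On a fixed neighbourhood of $\theta^*$, the Hessians $\nabla^2V$ and $\nabla^2J$ have Lipschitz constants of order $O(1)$.

**Assumption 3:** The minimizer $\theta^*$ is unique and interior to $\Xi$, and $F=\nabla^2\bar V(\theta^*)$ is positive definite.

**Assumption 4:** The processes $l_t,f_t$ and their first two derivatives are stationary. Their means are the $C^2$ functions $\bar V,\bar J$ and the corresponding derivatives. Sample moments converge at the square-root rate:

$$\|V-\bar V\|+\|J-\bar J\|=O(N^{-1/2}),\tag{2.1}$$

$$\big\langle(\|V_p-\bar V\|+\|J_p-\bar J\|)^3\big\rangle=O(m^{-3/2}).\tag{2.2}$$

**Remark 2.1:** JSSE state some of their conditions informally. The versions above record what their proofs use.

- Assumption 2 is the meaning of "sufficiently smooth" required by the Taylor remainders in their (B.2), (B.8) and (B.10). Example 3.1 shows that it cannot be dropped.
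- They use a unique limiting minimizer in their (4.3a), and tacitly when they take the subset estimates to be close to $\hat\theta$. They state interiority in their subsection 3.D. Since $H\to F$, positivity of $F$ amounts to their assumption $H>0$ together with the bound $H^{-1}=O(1)$ used in their (B.5).
- They apply the square-root rate at the data-dependent point $\hat\theta$, and to all blocks with a common constant; see their (B.3), (B.7) and (B.11). Condition (2.2) asks for this rate only on average over the blocks. If the rate holds in $L^3$ for one block, then (2.2) follows from stationarity and Markov's inequality, whatever the relation between $k$ and $m$.

## 3. THE TWO CROSS-VALIDATION CRITERIA

Both approximations are built from the block gradients

$$w_p=\sum_{t\in I_p}\nabla l_t(\hat\theta),\qquad z_p=\sum_{t\in I_p}\nabla f_t(\hat\theta).$$

In terms of the residuals, the chain rule gives $\nabla l_t=l_\theta+\varepsilon_\theta l_\varepsilon$ and $\nabla f_t=f_\theta+r_\theta f_r$, where $\varepsilon_\theta=\partial\varepsilon^T/\partial\theta$ and $r_\theta=\partial r^T/\partial\theta$. Where a minimizer below is not unique, any choice is allowed.

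### 3.A First cross-validation criterion

Using each block for validation gives

$$C_I=\sum_{p=1}^k\sum_{t\in I_p}f_t(\hat\theta_p),\qquad \hat\theta_p\in\arg\min_\Xi\sum_{t\notin I_p}l_t .$$

**Theorem 3.1:** Under assumptions 1–4, for $k\to\infty$ and any $m\ge1$, bounded or not,

$$\frac{C_I}{N}=C_1+O\Big(\frac1{k^2m}\Big),\qquad C_1=J(\hat\theta)+\frac1{N^2}\sum_{p=1}^kz_p^TH^{-1}w_p .\tag{3.1}$$

*Proof:* See appendix B.

### 3.B Second cross-validation criterion

Using each block for estimation gives

$$C_{II}=\sum_{p=1}^k\sum_{t\notin I_p}f_t(\hat\theta_p),\qquad \hat\theta_p\in\arg\min_\Xi\sum_{t\in I_p}l_t .$$

**Theorem 3.2:** Under assumptions 1–4, for $k,m\to\infty$,

$$\frac{C_{II}}{(k-1)N}=C_2+O\Big(\frac{|g|}{m}\Big)+O\Big(\frac1{\min(N,m^{3/2})}\Big),\tag{3.2}$$

where

$$C_2=J(\hat\theta)+\frac{k}{2N^2}\operatorname{tr}\big(KH^{-1}QH^{-1}\big),\qquad Q=\sum_{p=1}^kw_pw_p^T .$$

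If $J=V$, then $g=0$ and $C_2=V(\hat\theta)+\frac{k}{2N^2}\operatorname{tr}(H^{-1}Q)$.

*Proof:* See appendix B.

The term $|g|/m$ is the reason why JSSE recommend $C_2$ only when $g$ is small (their remark 3.3). The next example shows that both this term and assumption 2 are needed.

**Example 3.1:** Let $y(t)$ be independent fair signs, with sample mean $\bar y$ and block means $\bar y_p$. For $1<\gamma\le2$ put $\psi(x)=x+|x|^\gamma/4$ and $\Xi=\psi([-1,1])$. Take $l_t=\phi(\theta)-y(t)\theta$ with $\phi'=\psi^{-1}$, and $f_t=\theta$. Assumptions 1, 3 and 4 hold. Data with mean $x$ give the estimate $\psi(x)$, and $C_1=C_2=\psi(\bar y)$.

The error in (3.2) equals $(\langle|\bar y_p|^\gamma\rangle-|\bar y|^\gamma)/4$, which has exact order $m^{-\gamma/2}$. For $\gamma=2$ all the assumptions hold, and the order $|g|/m$ is attained. For $\gamma=3/2$ assumption 2 fails, and so does (3.2). In that case (3.1) also fails for $m=1$: its error is asymptotic to $\psi''(\bar y)/(2N^2)$, which has order $N^{-7/4}$.

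## 4. ASYMPTOTIC EQUIVALENCE WITH THE AKAIKE CRITERIA

Now take the Gaussian loss for both estimation and validation:

$$f_t=l_t=\tfrac12\log\det\big(2\pi\Lambda(\theta)\big)+\tfrac12\varepsilon(t,\theta)^T\Lambda(\theta)^{-1}\varepsilon(t,\theta),\tag{4.1}$$

where $\varepsilon$ and $\Lambda>0$ are $C^2$ in $\theta$. The following is assumption 5 of JSSE, as interpreted in their remark 4.1.

**Assumption 5:** The residuals are one-step prediction errors $\varepsilon(t,\theta)=y(t)-\hat y(t,\theta)$. Here $y(t)$ is adapted to a filtration $(\mathcal F_t)$, and $\hat y(t,\cdot)$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the vector $\varepsilon(t,\theta^*)$ is Gaussian with mean zero and covariance $\Lambda(\theta^*)$.

Put $s_t=\nabla l_t(\theta^*)$ and $\xi_p=m^{-1/2}\sum_{t\in I_p}s_t$. In JSSE, assumption 4 also covers sample moments of functions of the losses and their derivatives. We need one such instance, the one used in their (B.22):

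$$\langle\xi_p\xi_p^T\rangle=E\,\xi_1\xi_1^T+O(k^{-1/2}).\tag{4.2}$$

**Theorem 4.1:** Suppose that (4.1), (4.2) and assumptions 2–5 hold. Define $\mathrm{AIC}=2NV(\hat\theta)+2n$ and $\mathrm{GAIC}=2NV(\hat\theta)+kn$. For $k\to\infty$ and any $m\ge1$,

$$\frac{C_I}N=\frac{\mathrm{AIC}}{2N}+O\Big(\frac1{mk^{3/2}}\Big).$$

For $k,m\to\infty$,

$$\frac{C_{II}}{(k-1)N}=\frac{\mathrm{GAIC}}{2N}+O\Big(\frac1{m\min(k^{1/2},m^{1/2})}\Big).$$

*Proof:* See appendix B.

## 5. CONCLUDING REMARKS

Under assumptions 1–4, the penalties in $C_1$ and $C_2$ are the two quadratic terms of one expansion. The first couples the fluctuations of the estimation and validation losses. The second comes from the curvature of the validation loss. Leaving out one block perturbs the estimation loss only slightly, so the second term falls into the remainder. Estimating from one block perturbs the validation loss only slightly, so the first term does. Stochastic properties of the data enter theorems 3.1 and 3.2 only through the assumed bounds.

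## APPENDIX A: A perturbation lemma

We first record the standard consequences of assumption 3. Choose $R>0$ so that the closed ball $U$ of radius $2R$ about $\theta^*$ is interior to $\Xi$, lies in the neighbourhood of assumption 2, and has $\nabla^2\bar V>0$ throughout. By compactness and uniqueness, $\bar V-\bar V(\theta^*)$ is bounded away from zero outside any neighbourhood of $\theta^*$.

Hence (2.1) gives $\hat\theta\to\theta^*$. It also gives a fixed $\eta>0$ such that, for large $N$, we have $\nabla^2V\ge\eta I$ on $U$ and $V\ge V(\hat\theta)+\eta$ on $\Xi\setminus U$. Thus, for large $N$, the ball of radius $R$ about $\hat\theta$ lies in $U$, $\nabla V(\hat\theta)=0$, and

$$V(\theta)-V(\hat\theta)\ge c\,|\theta-\hat\theta|^2\qquad(\theta\in\Xi),\tag{A.1}$$

with $c=\min\big(\eta/2,\ \eta/(\operatorname{diam}\Xi)^2\big)$. Also $H^{-1}$, $\|V\|$ and $\|J\|$ are $O(1)$.

**Lemma A.1:** Let assumptions 1–4 hold, and let $a,b$ be any $C^2$ functions. Let $\theta'$ minimize $V+a$ over $\Xi$, and put $d=-H^{-1}\nabla a(\hat\theta)$. Then $\theta'-\hat\theta=O(\|a\|)$ and

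$$(J+b)(\theta')=(J+b)(\hat\theta)+\big(g+\nabla b(\hat\theta)\big)^Td+\tfrac12d^TKd+O\big(\|a\|^2(|g|+\|a\|+\|b\|)\big).\tag{A.2}$$

The implied factors do not depend on $a$ or $b$.

*Proof:* Put $\delta=\theta'-\hat\theta$. We have $a(\hat\theta)-a(\theta')=O(\|a\||\delta|)$ and

$$(J+b)(\theta')=(J+b)(\hat\theta)+\big(g+\nabla b(\hat\theta)\big)^T\delta+\tfrac12\delta^TK\delta+O\big(|\delta|^3+\|b\||\delta|^2\big).\tag{A.3}$$

For $|\delta|<R$ both estimates are Taylor's formula. For $R\le|\delta|\le\operatorname{diam}\Xi$ they hold because all their terms are $O(\|a\|)$ and $O(1+\|b\|)$, respectively.

By (A.1) and the minimality of $\theta'$,

$$c|\delta|^2\le V(\theta')-V(\hat\theta)\le a(\hat\theta)-a(\theta')=O(\|a\||\delta|),$$

so $\delta=O(\|a\|)$. If $|\delta|<R$, then $\theta'$ is interior, and

$$0=\nabla(V+a)(\theta')=H\delta+\nabla a(\hat\theta)+O\big(|\delta|^2+\|a\||\delta|\big).$$

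This gives $\delta-d=O(\|a\|^2)$. If $|\delta|\ge R$, then $1=O(\|a\|)$, so again $\delta-d=O(\|a\|)=O(\|a\|^2)$.

Now replace $\delta$ by $d$ in (A.3). The linear term changes by $O((|g|+\|b\|)\|a\|^2)$, and the quadratic term by $\frac12(\delta-d)^TK(\delta+d)=O(\|a\|^3)$. ∎

## APPENDIX B: Proofs

**Proof of theorems 3.1 and 3.2:**

Centre the block losses by setting

$$a_p=V_p-V,\qquad b_p=J_p-J .$$

Then $\langle a_p\rangle=\langle b_p\rangle=0$ identically in $\theta$. The gradients of $a_p$ and $b_p$ at $\hat\theta$ are $u_p=w_p/m$ and $v_p=z_p/m-g$, so $\langle u_p\rangle=0$. With $e_p=\|a_p\|+\|b_p\|$, assumption 4 and Jensen's inequality give

$$\langle e_p^3\rangle=O(m^{-3/2}),\qquad\langle e_p^2\rangle=O(1/m).$$

Therefore the two averages

$$A=\langle v_p^TH^{-1}u_p\rangle,\qquad B=\langle u_p^TH^{-1}KH^{-1}u_p\rangle$$

are $O(1/m)$. Since $N=km$ and $\langle u_p\rangle=0$, the definitions of $C_1$ and $C_2$ read

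$$C_1=J(\hat\theta)+A/k,\qquad C_2=J(\hat\theta)+B/2 .\tag{B.1}$$

For $|\alpha|,|\beta|\le1$ define

$$C(\alpha,\beta)=\big\langle(J+\beta b_p)(\theta_p)\big\rangle,\qquad\theta_p\in\arg\min_\Xi(V+\alpha a_p).$$

Apply (A.2) with $a=\alpha a_p$, $b=\beta b_p$ and $d=-\alpha H^{-1}u_p$, and average over $p$. The terms $\beta b_p(\hat\theta)$ and $g^Td$ average to zero, which leaves

$$\boxed{\,C(\alpha,\beta)=J(\hat\theta)-\alpha\beta A+\tfrac12\alpha^2B+\alpha^2\,O\big(|g|/m+m^{-3/2}\big).\,}\tag{B.2}$$

Put $\rho=1/(k-1)$. The average losses on $I_p$ are $V+a_p$ and $J+b_p$. On its complement they are $(kV-V_p)/(k-1)=V-\rho a_p$ and, likewise, $J-\rho b_p$. Consequently

$$\frac{C_I}{N}=C(-\rho,1)=J(\hat\theta)+\rho A+O\Big(\frac1{k^2m}\Big),$$

$$\frac{C_{II}}{(k-1)N}=C(1,-\rho)=J(\hat\theta)+\frac B2+O\Big(\frac1{km}+\frac{|g|}m+\frac1{m^{3/2}}\Big).$$

Since $\rho=1/k+O(k^{-2})$, comparison with (B.1) gives (3.1) and (3.2). If $J=V$, then $g=0$ and $K=H$, which gives the last assertion of theorem 3.2. ∎

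**Proof of theorem 4.1:**

Here $v_p=u_p$ and $K=H$, so $A=B=\operatorname{tr}\big(H^{-1}\langle u_pu_p^T\rangle\big)$.

Given $\mathcal F_{t-1}$, the function $e^{-l_t(\theta)}$ is a density in $y(t)$ for every $\theta$, and at $\theta^*$ it is the true conditional density. Differentiate $\int e^{-l_t(\theta)}\,dy(t)=1$ once and twice at $\theta^*$. This is allowed because the derivatives are locally dominated by a polynomial times a Gaussian density. We obtain the classical score identities

$$E[s_t\mid\mathcal F_{t-1}]=0,\qquad E[s_ts_t^T\mid\mathcal F_{t-1}]=E[\nabla^2l_t(\theta^*)\mid\mathcal F_{t-1}].$$

Thus the $s_t$ are uncorrelated with covariance $F$, and $E\,\xi_1\xi_1^T=F$.

Lemma A.1 with $a=\bar V-V$ gives $\theta^*-\hat\theta=O(N^{-1/2})$. Hence $H=F+O(N^{-1/2})$ by assumption 2 and (2.1), and

$$\sqrt m\,u_p-\xi_p=\sqrt m\,\big(\nabla V_p(\hat\theta)-\nabla V_p(\theta^*)\big)=O\big(\|V_p\|\,k^{-1/2}\big).$$

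Both $\langle\|V_p\|^2\rangle$ and $m\langle|u_p|^2\rangle$ are $O(1)$. The Cauchy–Schwarz inequality and (4.2) therefore give $m\langle u_pu_p^T\rangle=F+O(k^{-1/2})$, so

$$A=B=\frac nm+O\Big(\frac1{m\sqrt k}\Big).$$

By (B.1), $C_1=\mathrm{AIC}/(2N)+O(m^{-1}k^{-3/2})$ and $C_2=\mathrm{GAIC}/(2N)+O(m^{-1}k^{-1/2})$. Theorems 3.1 and 3.2, with $g=0$, complete the proof. ∎

**Remark B.1:** JSSE mention, without proof, that the last block may have a different length. Lemma A.1 shows how this affects theorems 3.1 and 3.2. Write $m_p=|I_p|$, let $m\le m_k<2m$, and assume the square-root rate $e_k=O(m^{-1/2})$ for that block. Replace $\rho$ by $m_p/(N-m_p)$, and sum (A.2) with weights $m_p/N$ for $C_I$ and $(N-m_p)/((k-1)N)$ for $C_{II}$.

Since $\sum m_pb_p=0$, the constant terms still sum to $J(\hat\theta)$. The coefficients of the quadratic terms differ from those in $C_1$ by $O(k^{-3})$. They differ from those in $C_2$ by $O(k^{-2})$ for $p<k$ and by $O(k^{-1})$ for $p=k$. These differences fall within the stated remainders.

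What is left has the form $g^TH^{-1}\sum c_pw_p$ with $c_1=\dots=c_{k-1}$, where $c_p=O(1/(k^2N))$ for $C_I$ and $c_p=O(1/N)$ for $C_{II}$. As $\sum w_p=0$, it equals $(c_k-c_1)g^TH^{-1}w_k$. So (3.1) and (3.2) acquire the extra terms $O(|g|k^{-3}m^{-1/2})$ and $O(|g|k^{-1}m^{-1/2})$, respectively. Both vanish when $J=V$. They cannot be omitted in general, since for $l_t=(y(t)-\theta)^2/2$ and $f_t=\theta$ this leftover is the entire error.
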